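# Adaptive Wavelet Density Estimation for a GARCH-type Model: The Exact Order of Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strictly stationary sequence $S_i=\sigma_i^2Z_i$ is observed, where $Z_i$ is independent of $\sigma_i^2$ and is a product of a known number $\nu\ge0$ of independent uniform variables. We estimate the density of $\sigma_i^2$ in mean integrated squared error over Besov balls of smoothness $s$. When $s$ is known, pairwise independence suffices for the *i.i.d.* rate. We determine how much independence is needed when $s$ is unknown. Uniformly over $k$-wise independent sequences, one estimator can attain that rate for all $s\in[s_1,s_2]$ if and only if $\lfloor k/4\rfloor\ge2(2\nu+1)(s_2-s_1)/(2s_2+2\nu+1)$. Thus no assumption on pairs or triples that admits *i.i.d.* data can guarantee adaptation, and adaptation on every compact interval is possible exactly when $k\ge8\nu+4$. For pairwise positive quadrant dependence, this answers a question of Chesneau and Doosti in the negative. We also find, up to constants, the best trade-off between the risks at two levels of smoothness. Under pairwise independence, adaptation in probability remains possible, at the exact price of replacing $n$ by $n/\ln n$.

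**Keywords.** Adaptive estimation, GARCH-type model, $k$-wise independence, lower bounds, quadrant dependence, wavelets.

**MSC:** 62G07, 62G20, 60G10.

## 1 Introduction

Let $(S_i)_{i\in\mathbb Z}$ be a strictly stationary sequence of the form

$$S_i=\sigma_i^2Z_i,\qquad i\in\mathbb Z.\tag{1}$$

For each $i$ the two factors are independent, $Z_i$ is a product of $\nu$ uniform variables, and $\sigma_i^2$ has an unknown density $f$ on $[0,1]$. The task is to recover $f$ from $S_1,\dots,S_n$. The case $\nu=0$ is ordinary density estimation, and $\nu=1$ is multiplicative censoring.

Chesneau and Doosti [8] studied this model under strong mixing, $\beta$-mixing, $\rho$-mixing and pairwise positive quadrant dependence (PPQD). When the dependence decays fast enough, their linear estimator has a mean integrated squared error (MISE) of order $n^{-2s/(2s+2\nu+1)}$. All four results come from a condition on pairs of observations. The estimator requires the smoothness $s$, and they ask whether it can be made adaptive, for instance by hard thresholding.

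For independent data, adaptation in MISE costs only a constant [15]. For dependent data, adaptive estimators are given in [23], [17], [13] and [1]. GARCH-type models are treated in [10] and [7], and their pointwise risk in [25]. The adaptive results for dependent data typically control blocks of observations of arbitrary length. Non-adaptive bounds need only a few observations at a time [8], [11]. We know of no earlier result deciding whether this gap is necessary.

We show that it is necessary, and we measure it. Suppose that any $k$ of the observations are independent. Then adaptation on $[s_1,s_2]$ is possible if and only if

$$\left\lfloor\frac k4\right\rfloor\ \ge\ \frac{2(2\nu+1)(s_2-s_1)}{2s_2+2\nu+1}.\tag{2}$$

The negative part covers all estimators. It also covers every assumption on $k$-dimensional marginals that holds for *i.i.d.* data, since a $k$-wise independent sequence satisfies any such assumption.

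The upper bounds use the level-by-level thresholding of Kerkyacharian, Picard and Tribouley [15]. Lower bounds under a constraint on the risk elsewhere go back to Lepski [16] and Brown and Low [5]. Stationary $k$-wise independent sequences that violate the central limit theorem are built in [14], [2] and [4]. Our construction uses the duality and hypercontractivity argument of O'Donnell and Zhao [19], combined with a cancellation that gives the exact exponent for every $k$. A related extremal problem for bits is studied in [20].

Sections 2 and 3 fix the model and the function classes. Section 4 contains the estimator and the main theorems. Section 5 applies them to several dependence structures. All proofs are in Section 6.

## 2 Assumptions

Throughout, $\nu\ge0$ is a known integer, $D=2\nu+1$, and

$$Z_i\ \text{ has the law of }\ U_1\cdots U_\nu,\tag{3}$$

where $U_1,\dots,U_\nu$ are independent and uniform on $[0,1]$. The empty product is $1$. As in [8], $Z_i$ and $\sigma_i^2$ need only be independent at each fixed time. The density of $S_i$ is denoted by $g$.

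For an integer $k\ge2$, a sequence is *$k$-wise independent* if any $k$ of its terms with distinct indices are independent. We write

$$r=\lfloor k/2\rfloor,\qquad q=\lfloor k/4\rfloor,$$

so that $r-2q\in\{0,1\}$.

Unlike [8], we do not assume that $g$ is bounded. For $\nu\ge2$ it never is, because the density of $Z_i$ tends to infinity at $0$.

## 3 Wavelets and Besov Balls

We write $\|\cdot\|$ for both the norm of $\mathbb L^2([0,1])$ and the Euclidean norm. For $s>0$ and $m=\lfloor s\rfloor+1$, the seminorm of the Besov space $B^s_{2,\infty}$ is

$$|h|_s=\sup_{0<y<1/m}y^{-s}\|\Delta_y^mh\|_{\mathbb L^2([0,1-my])},$$

where $\Delta_y^m$ is the $m$-th difference with step $y$. Fix $M\ge3$. Let $\mathcal F_s$ be the set of densities on $[0,1]$ with $f\le M$ and $|f|_s\le M$. The density

$$f_0(x)=2x$$

satisfies $|f_0|_s\le2$, so it belongs to every $\mathcal F_s$.

We use an orthonormal wavelet basis of $[0,1]$ from [9]. Its scaling functions and wavelets are $\phi_{j,l}$ and $\psi_{j,l}$, for $j\ge\tau\ge1$ and $0\le l<2^j$. We take them of class $\mathcal C^\nu$, with more vanishing moments than the largest smoothness for which an upper bound is claimed. At level $j$ the supports have length $O(2^{-j})$ and bounded overlap, and

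$$\|\phi_{j,l}^{(u)}\|_\infty+\|\psi_{j,l}^{(u)}\|_\infty\le C2^{j(u+1/2)},\qquad0\le u\le\nu.\tag{4}$$

Let $\alpha_{j,l}=\int f\phi_{j,l}$, $\beta_{j,l}=\int f\psi_{j,l}$ and $\beta_j=(\beta_{j,l})_l$. It is standard that

$$\|\beta_j\|^2\le C2^{-2js},\qquad f\in\mathcal F_s.\tag{5}$$

Let $\mathcal P_k(s)$ be the set of laws of $k$-wise independent sequences satisfying (1) and (3) with $f\in\mathcal F_s$. Let $\mathcal P_\infty(s)$ be the subset of *i.i.d.* laws. For an estimator $\tilde f$, possibly randomized, put

$$\mathcal R_k(\tilde f,s)=\sup_{\mathcal P_k(s)}\mathbb E\|\tilde f-f\|^2,\qquad\varphi_n(s)=n^{-2s/(2s+D)}.$$

The minimax risk has order $\varphi_n(s)$ for every $k\ge2$; this is contained in the proof of Theorem 4.1. We say that *adaptation is possible on $I$* if one sequence of estimators has maximal risk $O(\varphi_n(s))$ for each $s\in I$.

## 4 Estimator and results

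### 4.1 Levelwise thresholding estimator

Following [7] and [8], let $Th(x)=(xh(x))'$, and let $T_\nu$ be the $\nu$-th iterate of $T$. Since $\mathbb E[Th(yU_1)]=h(y)$, we have

$$\mathbb E\big[T_\nu h(S_i)\mid\sigma_i^2\big]=h(\sigma_i^2),\qquad h\in\mathcal C^\nu([0,1]).\tag{6}$$

Unbiased estimators of the coefficients are therefore

$$\hat\alpha_{j,l}=\frac1n\sum_{i=1}^nT_\nu\phi_{j,l}(S_i),\qquad\hat\beta_{j,l}=\frac1n\sum_{i=1}^nT_\nu\psi_{j,l}(S_i).$$

By (4), there is a constant $A$, depending only on the basis and on $\nu$, such that

$$\sum_l\big(|T_\nu\phi_{j,l}(x)|+|T_\nu\psi_{j,l}(x)|\big)\le A2^{jD/2},\qquad x\in[0,1].\tag{7}$$

Set $v_j=A^22^{jD}/n$. Choose integers $j_0\ge\tau$ and $j_1$ with $2^{j_1}\le n$, and thresholds $\lambda_j\ge2v_j$. Define

$$\hat f=\sum_l\hat\alpha_{j_0,l}\phi_{j_0,l}+\sum_{j=j_0}^{j_1}\mathbf 1_{\{\|\hat\beta_j\|^2>4\lambda_j\}}\sum_l\hat\beta_{j,l}\psi_{j,l}.\tag{8}$$

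The second sum is empty if $j_1<j_0$.

### 4.2 Results

The first theorem gives the cost, on smooth densities, of guaranteeing an accuracy $R$ on rough ones. Put

$$\Gamma_n(R)=R^{1+q/(2s)}\left(nR^{1+D/(2s)}\right)^{-r}.\tag{9}$$

**Theorem 4.1.** *Assume (1) and (3). Let $k\ge2$ and $0<s<t$. There are constants $c,C>0$ such that the following hold for all large $n$ and all $R\in[\varphi_n(s),c]$.*

*(i) Every estimator with $\mathcal R_\infty(\tilde f,s)\le R$ satisfies*

$$\mathcal R_k(\tilde f,t)\ge c\big(\varphi_n(t)+\Gamma_n(R)\big).$$

*Its MISE is at least $c\,\Gamma_n(R)$ on a $k$-wise independent, $\beta$-mixing sequence with $f=f_0$. This sequence may depend on $n$ and $R$, but not on the estimator.*

*(ii) With tuning that depends on $s$, $t$ and $R$, the estimator (8) satisfies*

$$\mathcal R_k(\hat f,s)\le CR,\qquad\mathcal R_k(\hat f,t)\le C\big(\varphi_n(t)+\Gamma_n(R)\big).$$

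The hypothesis in (i) concerns *i.i.d.* data only. Since $\Gamma_n$ is a power of $R$, the two parts determine the trade-off up to constants.

**Theorem 4.2.** *Assume (1) and (3). Let $k\ge2$ and $0<s_1<s_2$. Over the classes $\mathcal P_k(s)$, adaptation is possible on $[s_1,s_2]$ if and only if (2) holds. In particular:*

- *if $k\le3$, it is impossible for any two distinct values of $s$;*
- *it is possible on every compact subinterval of $(0,\infty)$ if and only if $k\ge8\nu+4$, and it is then possible on $(0,s_2]$ for every $s_2$.*

For ordinary density estimation the threshold is four. For $\nu=1$ the possible ranges are as follows.

| $k$ | Adaptation on $[s_1,s_2]$ |
|---|---|
| $2,3$ | never |
| $4$ to $7$ | if and only if $s_2\le(6s_1+3)/4$ |
| $8$ to $11$ | if and only if $s_2\le3s_1+3$ |
| $12$ or more | always |

The number $8\nu+4=4D$ arises as follows. The noise energy at level $j$ has size $2^{jD}/n$ and is quadratic in the data. Each four orders of independence lower by a factor $2^{-j}$ the probability that this noise passes for a signal. It takes $D$ such factors to offset its size.

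## 5 Applications

### 5.1 Application to the PPQD

**Definition 5.1.** A sequence is PPQD if $\mathbb P(S_i>x,S_{i'}>y)\ge\mathbb P(S_i>x)\mathbb P(S_{i'}>y)$ for all $x,y$ and all $i\ne i'$.

**Proposition 5.1.** *Assume (1) and (3). Consider any condition on the laws of triples of observations that holds for the i.i.d. sequence with $f=f_0$. Let $0<\gamma\le2s/(2s+D)$, and suppose that $\mathcal R_\infty(\tilde f_n,s)=O(n^{-\gamma})$. Then, for each large $n$, some sequence with $f=f_0$ satisfies the condition and*

$$\mathbb E\|\tilde f_n-f_0\|^2\ge c\,n^{-1+D\gamma/(2s)}.$$

*In particular, if $\tilde f_n$ attains the rate $\varphi_n(s)$ on $\mathcal F_s$ for i.i.d. data, its worst-case MISE at $f_0$ is at least $c\varphi_n(s)$.*

PPQD with any nonnegative upper bounds on the covariances is such a condition. With $\delta=0$, Propositions 5.3 and 5.4 of [8] give the exponents $2s/(2s+D)$ and $2s/(2s+D+3)$. Both tend to $1$ as $s\to\infty$. Hence neither family of rates can be attained for all $s$ by one estimator. For $\nu=1$, the sequences in the proof also satisfy the boundedness assumptions of [8].

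Thresholding does succeed if the error is measured in probability. Put $\bar\varphi_n(s)=(\ln n/n)^{2s/(2s+D)}$.

**Proposition 5.2.** *Assume (1) and (3), and let $0<s_1<s_2$. For every $\varepsilon>0$ there are a constant $C$ and an estimator (8) such that, for large $n$,*

$$\sup_{s\in[s_1,s_2]}\ \sup_{\mathcal P_2(s)}\mathbb P\big(\|\hat f-f\|^2>C\bar\varphi_n(s)\big)\le\varepsilon.$$

*Conversely, there is $c>0$ such that, for large $n$, every estimator satisfies*

$$\sup_{s\in[s_1,s_2]}\ \sup_{\mathcal P_2(s)}\mathbb P\big(\|\tilde f-f\|^2\ge c\bar\varphi_n(s)\big)\ge c.$$

### 5.2 Application to the $\beta$-mixing dependence

**Definition 5.2.** Let $\beta(m)$ be the total variation distance between the joint law of $(S_i)_{i\le0}$ and $(S_i)_{i\ge m}$ and the product of their laws. The sequence is $\beta$-mixing if $\beta(m)\to0$.

The obstruction already occurs on a single process that does not change with $n$.

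**Proposition 5.3.** *For each $\nu\ge0$ and $k\ge2$, there is one $k$-wise independent, $\beta$-mixing sequence satisfying (1) and (3), with $f=f_0$, that has the following property. For every $s>0$ and all estimators with $\mathcal R_\infty(\tilde f_n,s)\le n^{o(1)}\varphi_n(s)$,*

$$\mathbb E\|\tilde f_n-f_0\|^2\ge n^{-(2s+q)/(2s+D)-o(1)}.$$

Take $k=3$, and an estimator that is optimal up to logarithms on *i.i.d.* data for arbitrarily small $s$. On this sequence its MISE is not $O(n^{-\varepsilon})$ for any $\varepsilon>0$. Yet every linear estimator has exactly its *i.i.d.* risk. No mixing rate is asserted, so there is no conflict with [23] or [17].

### 5.3 Application to strong mixing of finite order

Exact independence is not needed for the positive result. We use coefficients that involve boundedly many observations, in the spirit of [12].

**Definition 5.3.** Let $\alpha^{(k)}(m)$ be the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over $E\in\sigma(S_i,i\in I)$ and $E'\in\sigma(S_i,i\in I')$, where $|I|+|I'|\le k$ and $\min I'-\max I\ge m$.

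**Proposition 5.4.** *Fix $k\ge2$ and $\varrho\in(0,1)$. Consider all sequences satisfying (1) and (3) with $f\in\mathcal F_s$ and $\alpha^{(k)}(m)\le\varrho^m$ for $m\ge1$. Over these classes, adaptation on $[s_1,s_2]$ is possible if (2) holds strictly, and impossible if (2) fails. Hence it is possible on every compact subinterval of $(0,\infty)$ if and only if $k\ge8\nu+4$.*

### 5.4 Application to independent noise

If only the volatility is dependent, the threshold no longer grows with $\nu$.

**Proposition 5.5.** *Let $\nu\ge1$. Restrict $\mathcal P_k(s)$ to the models in which $(\sigma_i^2)$ is stationary and $k$-wise independent, and $(Z_i)$ is i.i.d. and independent of $(\sigma_i^2)$.*

- *If $k\ge4$, adaptation is possible on $(0,s_2]$ for every $s_2$.*
- *If $k\in\{2,3\}$, it is possible on $[s_1,s_2]$ if and only if $2s_2+D\le D(2s_1+D)$.*

**General Remark.** For $k\le3$ and $R\asymp\varphi_n(s)$, the large error in Theorem 4.1(i) occurs with probability bounded away from zero. For $k\ge4$ it comes from an event of polynomially small probability. The threshold $8\nu+4$ is therefore a statement about the MISE.

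**Conclusions and Perspectives.** Pairwise independence gives the *i.i.d.* minimax rate in model (1). Reaching that rate without knowing $s$ takes an order of independence that grows with the degree of ill-posedness. We have not treated other losses, unknown $\nu$, or the case of equality in Proposition 5.4.

## 6 Proofs

The positive constants $c$ and $C$ may vary between occurrences. They never depend on $n$, $j$, $J$ or $R$.

### 6.1 Tools for the upper bounds

**Lemma 6.1.** *Let $Y_1,\dots,Y_n$ be centered, $k$-wise independent random vectors. Suppose that $\|Y_i\|\le b$ and $\mathbb E\langle a,Y_i\rangle^2\le b^2\|a\|^2/H$ for all $a$, where $1\le H\le n$. Put $Q=\|n^{-1}\sum_iY_i\|^2$ and $p(x)=x^{r-2q}(x-\mathbb EQ)^{2q}$. Then, for $\lambda>0$ with $\lambda\ge2\mathbb EQ$,*

$$\mathbb Ep(Q)\le C_k(b^2/n)^rH^{-q},\qquad\mathbb E\big[Q\mathbf 1_{\{Q\ge\lambda\}}\big]\le C_k\lambda^{1-r}(b^2/n)^rH^{-q}.$$

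**Proof.** Both $Q$ and $p(Q)$ are polynomials of degree at most $2r\le k$ in the coordinates of the $Y_i$. For the first bound we may therefore assume full independence.

Let $V_i=Y_1+\dots+Y_i$ and $V^*=\max_i\|V_i\|$. By [21, Theorem 3.5], $\mathbb P(V^*\ge x)\le2\exp(-x^2/(2nb^2))$. Hence $\|V^*\|_{\mathbb L^u}\le C_ub\sqrt n$ for every $u\ge2$.

We have $n^2(Q-\mathbb EQ)=\sum_id_i$, with martingale differences

$$d_i=\|Y_i\|^2-\mathbb E\|Y_i\|^2+2\langle Y_i,V_{i-1}\rangle.$$

Write $\mathbb E_{i-1}$ for expectation given $Y_1,\dots,Y_{i-1}$. Then $|d_i|\le b^2+2bV^*$ and $\mathbb E_{i-1}d_i^2\le2b^4+8b^2(V^*)^2/H$. Burkholder's inequality [6, Theorem 21.1] states that

$$\Big\|\sum_id_i\Big\|_{\mathbb L^u}\le C_u\Big\|\Big(\sum_i\mathbb E_{i-1}d_i^2\Big)^{1/2}\Big\|_{\mathbb L^u}+C_u\big\|\max_i|d_i|\big\|_{\mathbb L^u}.$$

Since $H\le n$, it gives $\|Q-\mathbb EQ\|_{\mathbb L^u}\le C_ub^2n^{-1}H^{-1/2}$. Also $\mathbb EQ\le b^2/n$. The Cauchy–Schwarz inequality now yields the first bound.

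If $x\ge\lambda$, then $x-\mathbb EQ\ge x/2$. Consequently

$$x\mathbf 1_{\{x\ge\lambda\}}\le4^q\lambda^{1-r}p(x),\qquad x\ge0,\tag{10}$$

and the second bound follows. $\square$

Put $\Psi_j=(T_\nu\psi_{j,l})_l$, $Q_j=\|\hat\beta_j-\beta_j\|^2$ and $Q^*=\sum_l(\hat\alpha_{j_0,l}-\alpha_{j_0,l})^2$.

**Lemma 6.2.** *Let $2^j\le n$ and $f\le M$. The vectors $\Psi_j(S_i)-\beta_j$ satisfy the two bounds assumed in Lemma 6.1, with $b=C2^{jD/2}$ and $H=2^j$. If $\nu\ge1$, the same holds given $\sigma_i^2$, after conditional centering. Under $k$-wise independence, $\mathbb EQ^*\le v_{j_0}$, $\mathbb EQ_j\le v_j$, and*

$$\mathbb E\big[Q_j\mathbf 1_{\{Q_j\ge\lambda\}}\big]\le C\lambda^{1-r}v_j^r2^{-jq},\qquad\lambda\ge2v_j.\tag{11}$$

**Proof.** The norm bound and the bounds on the means follow from (7).

Let $\|a\|=1$ and $h=\sum_la_l\psi_{j,l}$. If $\nu=0$, then $\mathbb Eh(S_i)^2\le M$. Suppose that $\nu\ge1$. The density $f_Z$ of $Z_i$ satisfies

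$$zf_Z(z)=z(-\ln z)^{\nu-1}/(\nu-1)!\le1.$$

Given $\sigma_i^2$, the density of $S_i$ at $x$ is therefore at most $1/x$. The function $T_\nu h$ is a linear combination of the $x^uh^{(u)}$ with $0\le u\le\nu$. By (4),

$$\mathbb E\big[T_\nu h(S_i)^2\mid\sigma_i^2\big]\le C\Big(\|h\|_\infty^2+\sum_{u=1}^\nu\|h^{(u)}\|^2\Big)\le C2^{2j\nu}.$$

This is the required variance bound. Lemma 6.1 gives (11). $\square$

**Lemma 6.3.** *The estimator (8) satisfies*

$$\|\hat f-f\|^2\le Q^*+9\sum_{j=j_0}^{j_1}\Big(\min(\|\beta_j\|^2,\lambda_j)+Q_j\mathbf 1_{\{Q_j\ge\lambda_j\}}\Big)+\sum_{j\ge\max(j_0,j_1+1)}\|\beta_j\|^2.\tag{12}$$

**Proof.** The error at level $j$ is $Q_j$ if the level is kept, and $\|\beta_j\|^2$ otherwise. If $Q_j<\lambda_j$, a kept level has $\|\beta_j\|^2\ge\lambda_j$, and a discarded level has $\|\beta_j\|^2\le9\lambda_j$. If $Q_j\ge\lambda_j$, a discarded level has $\|\beta_j\|^2\le9Q_j$. Summing over the levels gives (12). $\square$

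### 6.2 Tools for the lower bounds

Let $J\ge1$, let $L\ge2$ be even, and let $\mu\in[0,1]$. Define a law $\Pi_+$ on arrays $\epsilon\in\{-1,1\}^{J\times L}$ as follows. Draw $\theta$ uniformly from $\{-1,1\}^J$. Given $\theta$, the entries are independent, and those in row $l$ have mean $\theta_l\mu$.

**Lemma 6.4.** *Let $K=\max(1,L\mu^2)$. There is a law $\Pi$ under which the entries are fair and $k$-wise independent, and such that, as measures,*

$$\Pi\ge c_kK^{-r}J^{-q}\,\Pi_+.$$

**Proof.** Let $\Pi_0$ be the uniform law. Under $\Pi_-$, let the rows be independent and uniform among the rows with sum zero. For a set $E$ of positions, put $\chi_E=\prod_{e\in E}\epsilon_e$.

If $E$ has $a_l$ elements in row $l$, then $\Pi_\pm(\chi_E)=\prod_lm_\pm(a_l)$. Here $m_\pm$ vanishes at odd integers, and

$$m_+(2i)=\mu^{2i},\qquad m_-(2i)=(-1)^i\binom{L/2}{i}\Big/\binom L{2i}.$$

The last formula follows by expanding $\prod_a(1+z\epsilon_{l,a})=(1-z^2)^{L/2}$. In particular $m_-(2)=-1/(L-1)$. Moreover

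$$\binom L{2i}m_+(2i)^2\le K^{2i},\qquad\binom L{2i}m_-(2i)^2\le1,\tag{13}$$

the second bound by Vandermonde's identity.

*Step 1: cancellation.* Let $\omega=0$ if $r$ is even, and $\omega=((L-1)\mu^2)^r$ if $r$ is odd. Then $0\le\omega\le K^r$. Put $\Xi=\Pi_++\omega\Pi_-$.

Suppose that $|E|\le k$ and $\Xi(\chi_E)\ne0$. All the $a_l$ are even, so $|E|\le2r$ and $E$ meets at most $r$ rows. If $r$ were odd and $E$ met exactly $r$ rows, it would have two elements in each. We would then get

$$\Xi(\chi_E)=\mu^{2r}-\omega(L-1)^{-r}=0.$$

Thus $E$ meets at most $2q$ rows, whatever the parity of $r$.

This leaves at most $(1+rJ)^{2q}$ profiles $(a_l)_l$. By (13), the sum of $\Xi(\chi_E)^2$ over the sets with a given profile is at most $4K^{2r}$. Therefore

$$\sum_{|E|\le k}\Xi(\chi_E)^2\le C_kK^{2r}J^{2q}.\tag{14}$$

*Step 2: correction.* Let $F$ be a polynomial of degree at most $k$ in the entries, and take norms under $\Pi_0$. Bonami's inequality [18, Chapter 9] states that $\|F\|_4\le3^{k/2}\|F\|_2$. By Hölder's inequality, $\|F\|_2\le3^k\|F\|_1$. Parseval's identity and (14) give

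$$|\Xi(F)|\le B\|F\|_1,\qquad B=C_k'K^rJ^q.$$

By the Hahn–Banach theorem, there is a function $h$ with $|h|\le B$ such that $\Xi(F)=\Pi_0(hF)$ for all such $F$. Set

$$\Pi=(1-h/B)\,\Pi_0+\Xi/B.$$

This measure is nonnegative and dominates $\Pi_+/B$. It agrees with $\Pi_0$ on all polynomials of degree at most $k$, including the constant $1$. So it is a probability law with uniform $k$-dimensional marginals. $\square$

Let $g_0$ be the density of $S_i$ when $f=f_0$. A *block* is a finite $k$-wise independent random vector whose coordinates have density $g_0$.

**Lemma 6.5.** *Take countably many block laws, indexed by types $\iota$, with lengths $N_\iota$ and weights $w_\iota>0$ summing to one. Suppose that one length equals $1$. Then there is a $k$-wise independent, $\beta$-mixing sequence satisfying (1) and (3) with $f=f_0$, which has the following property. If $N_\iota\ge2n$, the law of $(S_1,\dots,S_n)$ dominates $w_\iota/2$ times the law of a uniformly placed window of length $n$ in a block of type $\iota$.*

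**Proof.** Consider a Markov chain $W$ on the pairs $(\iota,a)$ with $1\le a\le N_\iota$. It moves from $(\iota,a)$ to $(\iota,a+1)$ if $a<N_\iota$. From $(\iota,N_\iota)$ it jumps to $(\iota',1)$ with probability proportional to $w_{\iota'}/N_{\iota'}$. The chain is irreducible and aperiodic, and its invariant law gives mass $w_\iota/N_\iota$ to $(\iota,a)$. Its stationary version is $\beta$-mixing [3, Theorem 3.2].

Given $W$, fill each run $(\iota,1),\dots,(\iota,N_\iota)$ with an independent block of type $\iota$. The resulting sequence $(S_i)$ is stationary. Given $W$, any $k$ of its terms have density $g_0^{\otimes k}$, so this also holds unconditionally. The domination follows from $(N_\iota-n+1)/N_\iota\ge1/2$.

Given $W$, the law of $(S_i)_{i\le0}$ depends only on $(W_i)_{i\le0}$, and that of $(S_i)_{i\ge m}$ only on $(W_i)_{i\ge m}$. The two are conditionally independent unless $0$ and $m$ lie in the same run. Hence

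$$\beta(m)\le\beta_W(m)+\sum_{\iota:\,N_\iota>m}w_\iota\longrightarrow0.$$

Finally, given $(S_i)$, draw the $\sigma_i^2$ independently from the conditional law of the volatility given the observation $S_i$, computed for $f=f_0$. Put $Z_i=S_i/\sigma_i^2$. Then (1) and (3) hold. $\square$

**Alternative densities.** Let $Gh(x)=-xh'(x)$. Multiplication by an independent uniform variable maps a density $h$ to $x\mapsto\int_x^1h(y)y^{-1}dy$. For smooth $h$ compactly supported in $(0,1)$, this linear map sends $Gh$ to $h$, and $\int Gh=\int h$.

Cut $[1/4,3/4]$ into $J$ equal intervals $I_1,\dots,I_J$. Fix a nonzero $u\in\mathcal C_c^\infty(0,1)$ with $|u|\le1$ and $\int u=0$. Let $u_l$ be $u$ transported to $I_l$ by an affine change of variable. Choose $c_0\in(0,1]$ such that $g_0\ge c_0$ on $[1/4,3/4]$. For $\theta\in\{-1,1\}^J$, the function $f_\theta$ below corresponds to the observation density $g_\theta$:

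$$f_\theta=f_0+c_0\mu\sum_l\theta_lG^\nu u_l,\qquad g_\theta=g_0+c_0\mu\sum_l\theta_lu_l.$$

Poincaré's inequality on $I_l$ gives $\|G^\nu u_l\|\ge(J/2)^\nu\|u_l\|$. Thus, for a constant $c_1>0$ and all $i\ge0$,

$$\|f_\theta-f_0\|^2\ge c_1\mu^2J^{2\nu},\qquad\|(f_\theta-f_0)^{(i)}\|_\infty\le C_i\mu J^{\nu+i}.\tag{15}$$

The second bound gives $|\Delta_y^m(f_\theta-f_0)|\le C\mu J^\nu\min(1,(Jy)^m)$. Hence $|f_\theta-f_0|_s\le C\mu J^{\nu+s}$. Since $M\ge3$ and $f_0\ge1/2$ on $[1/4,3/4]$, there is $\eta\in(0,1/2]$ such that

$$\mu J^{\nu+s}\le\eta\quad\Longrightarrow\quad f_\theta\in\mathcal F_s.\tag{16}$$

One value of $\eta$ serves for all $s$ in a bounded set.

**Blocks of type $(N,J,R)$.** Let $J\le N$ and $0<R\le c_1/16$. Put

$$\mu=4(R/c_1)^{1/2}J^{-\nu},\qquad L=2\lceil N/J\rceil.$$

Draw an array $\epsilon$ from the law $\Pi$ of Lemma 6.4. Independently, draw $N$ *i.i.d.* labels. A label equals each $l\in\{1,\dots,J\}$ with probability $c_0/(2J)$, and equals $0$ otherwise.

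The $a$-th occurrence of a label $l\ge1$ receives the sign $\epsilon_{l,a}$ if $a\le L$, and a fresh fair sign if $a>L$. Given the labels and signs, draw the $N$ observations independently:

- for label $l\ge1$ and sign $\pm$, from the density $2J(1\pm u_l)\mathbf 1_{I_l}$;
- for label $0$, from the density $(g_0-c_0\mathbf 1_{[1/4,3/4]})/(1-c_0/2)$.

Given the labels, any $k$ observations use independent fair signs. So they are independent with density $g_0$, and the vector is a block.

**Lemma 6.6.** *For each $s>0$ there is $c_s\in(0,\min(1,c_1/16)]$ such that the following holds for large $n$. Suppose that*

$$2n\le N\le4n,\qquad\varphi_n(s)\le R\le c_s,\qquad\tfrac12(c_s/R)^{1/(2s)}\le J\le(c_s/R)^{1/(2s)}.$$

*If the sequence of Lemma 6.5 uses the type $(N,J,R)$ with weight $w$, then every estimator with $\mathcal R_\infty(\tilde f,s)\le R$ satisfies, on that sequence,*

$$\mathbb P\big(\|\tilde f-f_0\|^2\ge4R\big)\ge c\,w\,\Gamma_n(R)/R.$$

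**Proof.** Choose $c_s$ so small that (16) applies. By (15), $\|f_\theta-f_0\|\ge4\sqrt R$. Let $\mathcal E$ be the event in the statement. By Markov's inequality, $\mathcal E$ has probability at least $3/4$ for an *i.i.d.* sample from any $g_\theta$.

The probability that some nonzero label occurs more than $L$ times is at most

$$J\binom NL(2J)^{-L}\le J(e/4)^L.$$

Since $J\le n^{1/(2s+1)}$ and $L\ge n/J$, this is at most $1/4$ for large $n$.

Now run the block construction with $\Pi_+$ in place of $\Pi$, and condition on $\theta$. If the fresh signs also had means $\theta_l\mu$, the observations would be *i.i.d.* with density $g_\theta$. The two versions can be coupled to agree unless a nonzero label occurs more than $L$ times. So $\mathcal E$ has probability at least $1/2$ on every window of length $n$.

Lemmas 6.4 and 6.5 then give $\mathbb P(\mathcal E)\ge c\,wK^{-r}J^{-q}$. Finally, $J\asymp R^{-1/(2s)}$ and $nR^{1+D/(2s)}\ge1$. Hence

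$$K\le C\max(1,nRJ^{-D})\le CnR^{1+D/(2s)},$$

and the claim follows from (9). $\square$

### 6.3 Proofs of the theorems

**Proof of Theorem 4.1.** (i) Take $N=2n$ and $J=\lfloor(c_s/R)^{1/(2s)}\rfloor$. Use two block types with weight $1/2$ each: the type $(N,J,R)$ and the block of length one. By Lemma 6.6, the MISE on this sequence is at least $c\,\Gamma_n(R)$. Its law belongs to $\mathcal P_k(t)$.

The term $\varphi_n(t)$ is the usual *i.i.d.* lower bound. Take $J=\lceil n^{1/(2t+D)}\rceil$ and $\mu=\eta J^{-\nu-t}$, so that all $f_\theta$ lie in $\mathcal F_t$. Changing $\theta_l$ alters $f_\theta$ only on $I_l$, by a squared distance of at least $c\mu^2J^{2\nu-1}$. The Kullback divergence between the two samples is at most $Cn\mu^2/J\le C$. Assouad's lemma [24, Theorem 2.12] gives

$$\mathcal R_\infty(\tilde f,t)\ge c\mu^2J^{2\nu}\ge c\varphi_n(t).$$

(ii) Choose

$$2^{j_0}\asymp n^{1/(2t+D)},\qquad2^{j_1}\le R^{-1/(2s)}<2^{j_1+1},\qquad\lambda_j=2A^2R\,2^{(j-j_1)/2}.$$

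Since $R\ge\varphi_n(s)$, we have $2^{j_1}\le n$, and $\lambda_j\ge2v_j$ for $j\le j_1$.

With $\lambda=\lambda_j$, the bound (11) is proportional to $2^{j(Dr-q-(r-1)/2)}$. The coefficient of $j$ in the exponent is at least $1/2$. The sum is therefore dominated by its last term:

$$\sum_{j=j_0}^{j_1}\mathbb E\big[Q_j\mathbf 1_{\{Q_j\ge\lambda_j\}}\big]\le C\,\Gamma_n(R)\le CR.$$

Also $\mathbb EQ^*\le C\varphi_n(t)\le CR$. For $f\in\mathcal F_s$, the remaining terms of (12) are at most $C(\sum_{j\le j_1}\lambda_j+2^{-2j_1s})\le CR$. For $f\in\mathcal F_t$, they are at most $9\sum_{j\ge j_0}\|\beta_j\|^2\le C\varphi_n(t)$. $\square$

**Proof of Theorem 4.2.** Condition (2) is equivalent to

$$\frac{2s_1+q}{2s_1+D}\ge\frac{2s_2}{2s_2+D}.\tag{17}$$

Suppose that an estimator attains the rates at $s_1$ and $s_2$. Apply Theorem 4.1(i) with $s=s_1$, $t=s_2$ and $R=C\varphi_n(s_1)$. Then $\Gamma_n(R)\asymp n^{-(2s_1+q)/(2s_1+D)}$ must be $O(\varphi_n(s_2))$. This is (17).

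Conversely, take

$$j_0=\tau,\qquad2^{j_1}\le n^{1/(2s_1+D)}<2^{j_1+1},\tag{18}$$

and $\lambda_j=2v_j$. For $s\in[s_1,s_2]$, both $\sum_j\min(2^{-2js},v_j)$ and $2^{-2j_1s}$ are $O(\varphi_n(s))$. By (5), (11) and (12),

$$\mathcal R_k(\hat f,s)\le C\varphi_n(s)+\frac Cn\sum_{j=\tau}^{j_1}2^{j(D-q)}.\tag{19}$$

If $q<D$, the last term is $O(n^{-(2s_1+q)/(2s_1+D)})$, which is $O(\varphi_n(s))$ under (17). If $q\ge D$, it is $O(\ln n/n)$. In that case we may put $s_1=0$ in (18), which covers $(0,s_2]$.

The right side of (2) is positive, is smaller than $D$, and tends to $D$ as $s_2\to\infty$. The two particular statements follow. $\square$

### 6.4 Proofs of the propositions

**Proof of Proposition 5.1.** A $3$-wise independent sequence with $f=f_0$ has the same laws of triples as the *i.i.d.* one. Apply Theorem 4.1(i) with $k=3$ and $R=Cn^{-\gamma}$. Here $r=1$ and $q=0$, so $\Gamma_n(R)=n^{-1}R^{-D/(2s)}$. $\square$

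**Proof of Proposition 5.2.** We may assume $\varepsilon\le1/2$. Use (18) and $\lambda_j=v_j(j_1+1)/\varepsilon$. By Markov's inequality, with probability at least $1-\varepsilon$ we have $Q^*<\lambda_\tau$ and $Q_j<\lambda_j$ for all $\tau\le j\le j_1$. On this event, (5) and (12) give $\|\hat f-f\|^2\le C\bar\varphi_n(s)$, uniformly for $s\in[s_1,s_2]$.

For the lower bound, we build a block that can imitate a signal at any one of about $\ln n$ scales.

*Step 1: a pairwise independent vector on the circle.* Fix $s_1<s'<s''<s_2$, and put

$$N=2n,\qquad H=\lceil n^{1/(2s'+D)}\rceil,\qquad a_\kappa=(1-|\kappa|/H)_+,\qquad\Lambda=\sum_{\kappa=1}^H\frac1\kappa.$$

Generate $X_1,\dots,X_N\in\mathbb R/\mathbb Z$ by one of two rules, each chosen with probability $1/2$.

- Set $X_i=V+\varpi(i)/N+E_i$. Here $V$ is uniform, $\varpi$ is a uniform permutation, and the $E_i$ have the Fejér density with Fourier coefficients $a_\kappa$. All these variables are independent.
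- Draw $\kappa\in\{1,\dots,H\}$ with probability $1/(\kappa\Lambda)$, and an independent uniform phase $\vartheta$. Then draw the $X_i$ independently from the density $1+h$, where
$$h(x)=\mu_\kappa\cos2\pi(\kappa x+\vartheta),\qquad\mu_\kappa^2=\frac{4\kappa\Lambda a_\kappa^2}{N-1}.$$

For large $n$ we have $\mu_\kappa\le1$ and $H<N$. Both rules are invariant under a common rotation of the $X_i$. For $i\ne i'$ and $\kappa\ne0$, the $\kappa$-th Fourier coefficient of the law of $X_i-X_{i'}$ is $-a_\kappa^2/(N-1)$ under the first rule and $a_\kappa^2/(N-1)$ under the second. Hence the $X_i$ are uniform and pairwise independent.

*Step 2: transfer to the model.* Fix a nonzero $\chi\in\mathcal C_c^\infty(1/4,3/4)$ with $0\le\chi\le c_0$. Independently for each $i$, put $S_i=X_i$ with probability $\chi(X_i)$. Otherwise draw $S_i$ from the density proportional to $g_0-\chi$. This is a block for $k=2$. Use it in Lemma 6.5 with weight $1/2$, together with the block of length one.

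Under the second rule, given $(\kappa,\vartheta)$, the $S_i$ are *i.i.d.* Their density is $g_0+\chi h-\zeta(g_0-\chi)$, where

$$\zeta=\frac{\int\chi h}{1-\int\chi}=O(\mu_\kappa/\kappa).$$

It corresponds to the function

$$f_{\kappa,\vartheta}=f_0+G^\nu(\chi h)-\zeta(f_0-G^\nu\chi).$$

This function has integral one and equals $(1-\zeta)f_0$ outside $[1/4,3/4]$. Moreover

$$f_{\kappa,\vartheta}-f_0=(-x)^\nu\chi h^{(\nu)}+O(\mu_\kappa\kappa^{\nu-1}).$$

For large $\kappa$, it therefore satisfies (15) and (16) with $(J,\mu)=(\kappa,\mu_\kappa)$, after a change of constants.

*Step 3: conclusion.* With probability bounded away from zero, $n^{1/(2s''+D)}\le\kappa\le H/2$. For such $\kappa$ we have $\mu_\kappa^2\asymp\kappa\ln n/n$. Define $s$ by $\mu_\kappa\kappa^{\nu+s}=\eta$. Then $\kappa^{2s+D}\asymp n/\ln n$, so $s\in[s_1,s_2]$ for large $n$. Hence $f_{\kappa,\vartheta}\in\mathcal F_s$ and, for a constant $c_2>0$,

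$$\|f_{\kappa,\vartheta}-f_0\|^2\ge c\kappa^{-2s}\ge4c_2\bar\varphi_n(s).$$

Suppose that one of these *i.i.d.* models has $\mathbb P(\|\tilde f-f_{\kappa,\vartheta}\|^2\ge c_2\bar\varphi_n(s))\ge1/2$. Then the claim holds. Otherwise, each of them gives probability at least $1/2$ to the event $\|\tilde f-f_0\|^2\ge c_2\bar\varphi_n(s_2)$. By Lemma 6.5, this event has probability at least $c$ for the constructed sequence, whose law is in $\mathcal P_2(s_2)$. $\square$

**Proof of Proposition 5.3.** In Lemma 6.5, give weight $1/2$ to the block of length one. Share the rest among all types $(2^a,2^j,2^{-b})$ with $a\ge1$, $0\le j,b\le a$ and $2^{-b}\le c_1/16$, in proportion to $a^{-4}$. These weights are summable.

Given $s$ and $\tilde f_n$, let $R$ be the least integer power of $2$ that is at least $\max(\varphi_n(s),\mathcal R_\infty(\tilde f_n,s))$. Then $R=n^{o(1)}\varphi_n(s)$. For large $n$, some listed type with this $R$ satisfies the conditions of Lemma 6.6, and its weight is at least $c(\ln n)^{-4}$. Therefore

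$$\mathbb E\|\tilde f_n-f_0\|^2\ge c(\ln n)^{-4}\Gamma_n(R)=n^{-(2s+q)/(2s+D)+o(1)}.\qquad\square$$

The last two proofs use the following fact. If $Q=\|\xi'+\xi''\|^2$, $Q'=\|\xi'\|^2$ and $Q''=\|\xi''\|^2$, then $Q\le4\max(Q',Q'')$. Hence

$$Q\mathbf 1_{\{Q\ge4\lambda\}}\le4Q'\mathbf 1_{\{Q'\ge\lambda\}}+4Q''\mathbf 1_{\{Q''\ge\lambda\}}.\tag{20}$$

**Proof of Proposition 5.4.** The class contains $\mathcal P_k(s)$, so Theorem 4.2 gives the negative part.

For the positive part, let $Y_i=\Psi_j(S_i)-\beta_j$. We use the covariance inequality

$$|\operatorname{Cov}(X,X')|\le4\alpha\|X\|_\infty\|X'\|_\infty,\tag{21}$$

where $\alpha$ is the strong mixing coefficient between $X$ and $X'$. As in [22, Chapter 1], apply it to the function $\sum_le_lT_\nu\psi_{j,l}$ and average over independent fair signs $e_l$. By (7),

$$|\mathbb E\langle Y_i,Y_{i'}\rangle|\le4A^22^{jD}\varrho^{|i-i'|}.$$

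Put $B=1+8/(1-\varrho)$. Then $n^{-2}\sum_{i,i'\le n}|\mathbb E\langle Y_i,Y_{i'}\rangle|\le Bv_j$. In the same way, $\mathbb EQ^*\le Bv_{j_0}$.

Cut $\{1,\dots,n\}$ into consecutive groups of length $m=\lceil(\ln n)^2\rceil$, the last possibly shorter. Write $\hat\beta_j-\beta_j=\xi'+\xi''$, where $\xi'$ collects the odd groups and $\xi''$ the even ones. Let $Q'=\|\xi'\|^2$. Let $\tilde Q$ be the same quantity after the odd groups are replaced by independent copies. Then $\mathbb E\tilde Q\le Bv_j$.

Put $p(x)=x^{r-2q}(x-\mathbb E\tilde Q)^{2q}$. Apply Lemma 6.1 to the independent group sums, padded with zeros to $n$ terms, with $b=Cm2^{jD/2}$ and $H=2^j$. This gives

$$\mathbb Ep(\tilde Q)\le Cm^{2r}v_j^r2^{-jq}.$$

Expand $p(Q')$ into monomials in the coordinates of the $Y_i$. Each involves at most $k$ observations, and the sum of their sup norms is at most $n^C$. Separating one group at a time by (21), we get

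$$|\mathbb Ep(Q')-\mathbb Ep(\tilde Q)|\le4kn^C\varrho^m.$$

This is eventually smaller than any fixed power of $1/n$. By (10),

$$\mathbb E\big[Q'\mathbf 1_{\{Q'\ge2Bv_j\}}\big]\le Cm^{2r}v_j2^{-jq}.$$

The even groups satisfy the same bound.

Use (18) and $\lambda_j=8Bv_j$. By (12) and (20), the bound (19) holds with its last term multiplied by $m^{2r}$. This power of $\ln n$ is absorbed when (17) is strict. $\square$

**Proof of Proposition 5.5.** Enlarge $A$ so that (7) also holds for $\nu=0$ and $D=1$. Write $\hat\beta_j-\beta_j=\xi'+\xi''$, where

$$\xi''=\frac1n\sum_{i=1}^n\big(\psi_{j,l}(\sigma_i^2)\big)_l-\beta_j.$$

Put $Q'=\|\xi'\|^2$ and $Q''=\|\xi''\|^2$.

Given the volatilities, $\xi'$ is an average of independent centered vectors, by (6). The conditional mean of $Q'$ is at most $v_j$. Lemmas 6.1 and 6.2, used with order $4D$, give

$$\mathbb E\big[Q'\mathbf 1_{\{Q'\ge2v_j\}}\big]\le Cv_j2^{-jD}\le C/n.$$

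The bound (11) for direct observations gives $\mathbb E[Q''\mathbf 1_{\{Q''\ge2v_j\}}]\le C2^{j(1-q)}/n$.

Use (18) and $\lambda_j=8v_j$. By (12) and (20), the risk is at most

$$C\varphi_n(s)+\frac Cn\sum_{j=\tau}^{j_1}\big(1+2^{j(1-q)}\big).$$

For $k\ge4$ the second term is $O(\ln n/n)$, even with $s_1=0$. For $k\le3$ it is $O(n^{-1+1/(2s_1+D)})$. This power is $O(\varphi_n(s_2))$ exactly when $2s_2+D\le D(2s_1+D)$.

It remains to prove necessity for $k\le3$. An estimator based on the $S_i$ is a randomized estimator based on the $\sigma_i^2$. Suppose that it attains the rate at $s_1$. Apply Theorem 4.1(i) for direct observations, with $R=Cn^{-2s_1/(2s_1+D)}$. It yields a stationary $k$-wise independent volatility sequence with density $f_0$ on which the MISE is at least

$$cn^{-1}R^{-1/(2s_1)}\asymp n^{-1+1/(2s_1+D)}.$$

So the stated inequality is necessary. $\square$
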